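\documentclass[12pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\La}{\Lambda}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1 \right\rangle}
\DeclareMathOperator{\re}{Re}

\title{Non-rigidity of invariant determinantal processes on hyperbolic spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study determinantal point processes governed by an orthogonal projection with a continuous invariant kernel. On real hyperbolic spaces, on all other symmetric spaces of non-compact type, and on regular trees of degree at least three, we prove that no non-trivial isometry invariant projection gives a number rigid process. On symmetric spaces, the process is moreover insertion and deletion tolerant if its kernel is real analytic, as is the case for the free Fermi gas. When the kernel is only invariant under a proper cocompact action of a torsion-free Gromov hyperbolic group, and the correlations decay rapidly, we prove that rigidity forces the mean number of points in a fundamental domain to be an integer. These results rest on a general necessary condition for rigidity, which bounds the mass of a part of the squared kernel by a power of its operator norm.
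\end{abstract}

\maketitle

\section{Introduction}
A point process $\Xi$ on a space $S$ is \emph{rigid on} a bounded set $B$ if the number $\Xi(B)$ of its points in $B$ is almost surely a measurable function of the configuration outside $B$. Following Ghosh and Peres \cite{GP}, it is \emph{number rigid} if this holds for every bounded Borel set. The sine and Ginibre processes are number rigid \cite{Gh}, \cite{GP}, and the proofs use linear statistics of small variance. A determinantal process with a hermitian kernel can be number rigid only if it is governed by a projection \cite{GK}, and we only consider projections here.

Lazag \cite{La} gave a lower bound, proportional to the volume, for the number variance of homogeneous determinantal processes on Gromov hyperbolic spaces; see also \cite{BB}. He related it to the fact that the processes governed by Bergman projections are insertion and deletion tolerant, and so are far from rigid \cite{HS}, \cite{BQ}, \cite{BFQ}. The proofs of that fact use complex analysis. This raises the question whether symmetry and negative curvature suffice to rule out rigidity.

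A variance bound cannot settle the question, because it only restricts linear predictions of $\Xi(B)$; see \cite{LR} for the linear theory. Consider for instance the wired uniform spanning forest on a Cayley graph of a non-elementary torsion-free hyperbolic group. It is a determinantal process on the edges, governed by an invariant projection with an exponentially decaying kernel, and all its trees are infinite and one-ended \cite{BLPS}. When the graph is a tree, its number variance in balls is of the order of the volume. Yet it is number rigid, since $\Xi(B)$ is the number of finite components of the forest $\Xi\setminus B$.\\

We show that this cannot happen for isometry invariant projections on a symmetric space of non-compact type or on the vertices of a regular tree. For torsion-free hyperbolic groups and rapidly decaying correlations, it can only happen at integer intensity. The spanning forest has one edge per vertex on average.

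\subsection{Main results}
We write $B_R(x)$ for the open ball of radius $R$ around $x$, and work under the following assumptions.
\begin{ass}\label{ass:space}
The metric space $(S,d)$ is proper and $\lambda$ is a Radon measure with full support. A unimodular, locally compact, second countable group $G$ acts on $S$ continuously, properly and cocompactly, by isometries preserving $\lambda$.
\end{ass}
\begin{ass}\label{ass:kernel}
The kernel $K$ is continuous, satisfies $K(gx,gy)=K(x,y)$ for all $g\in G$, and is the reproducing kernel of a closed subspace $H\subset L^2(S,\lambda)$.
\end{ass}
We denote by $\cK$ the orthogonal projection onto $H$ and by $\P$ the determinantal process with kernel $K$.

\begin{thm}\label{thm:sym}
Let $S$ be a Riemannian symmetric space of non-compact type, with $G$ the identity component of its isometry group, or the vertex set of a regular tree of degree at least $3$, with $G$ its automorphism group. Let $K$ satisfy Assumption \ref{ass:kernel}, with $\cK\neq 0,I$.
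\begin{enumerate}
\item[(i)] The process $\P$ is not rigid on any bounded Borel set of positive measure.
\item[(ii)] Suppose that $S$ is a symmetric space and that $K$ is real analytic. Then, for every bounded Borel set $B$, the conditional law of $\Xi\cap B$ given $\Xi\setminus B$ is almost surely equivalent to the Poisson law on $B$. In particular, $\P$ is insertion and deletion tolerant, and for every $k$ it is equivalent to its reduced Palm measure at almost every $k$-tuple of points.
\end{enumerate}
\end{thm}

Part (i) applies to all the non-trivial radial projections on trees, which were classified by Qiu \cite{Qiu}. Part (ii) applies to every non-zero spectral projection of the Laplacian onto a bounded Borel set, and thus to the free Fermi gas on hyperbolic spaces of any dimension, at any density. To our knowledge, rigidity was undecided even for the Fermi gas on the hyperbolic plane. For Euclidean Fermi seas, a related property is predicted in the physics literature under the name of strong-to-weak symmetry breaking \cite{Sa}. We do not prove tolerance on trees. Bergman kernels, which are invariant only up to a phase, are outside the scope of the theorem.

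Suppose next that $G$ is a torsion-free Gromov hyperbolic group, with word length $|\cdot|$, and let $F$ be a bounded Borel fundamental domain. We say that $\P$ has \emph{rapidly decaying correlations} if
\begin{equation}\label{eq:decay}
\sum_{g\in G}(1+|g|)^j\,\omega(g)^2<\infty\quad\text{for all } j,\qquad\text{where }\ \omega(g)=\sup_{x,y\in F}|K(x,gy)|^2 .
\end{equation}
If $F$ is finite, then $\omega$ is summable, and (\ref{eq:decay}) just means that $K(x,gy)$ decays faster than any power of $|g|$.

\begin{thm}\label{thm:integer}
Let Assumptions \ref{ass:space} and \ref{ass:kernel} hold for a torsion-free hyperbolic group $G$, and suppose that $\P$ has rapidly decaying correlations. If $\P$ is rigid on $F$, then $\E[\Xi(F)]$ is an integer.
\end{thm}

The spanning forest shows that rigidity does occur at integer intensity. Some decay is also needed: independent discrete sine processes on the cosets of an infinite cyclic subgroup are rigid \cite{Gh}, and can have any intensity in $(0,1)$. Theorem \ref{thm:integer} resembles the Lieb--Schultz--Mattis filling constraints, see \cite{SM} for hyperbolic lattices, with rigidity in the place of a unique gapped ground state.\\

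Both theorems come from one inequality. Call a bounded Borel set $B$ a \emph{window} if $\inf_x\int_G\one_B(gx)\,dg>0$. Large balls are windows, and so is the domain $F$ above. If $G$ is transitive, every bounded Borel set of positive measure is a window. For a kernel $Q\geq0$, let $\|Q\|$ be its operator norm on $L^2(S,\lambda)$, and set
\[
\widetilde Q(x,y)=\int_{B_1(x)}\int_{B_1(y)}Q(w,w')\,d\lambda(w')\,d\lambda(w).
\]

\begin{thm}\label{thm:main}
Under Assumptions \ref{ass:space} and \ref{ass:kernel}, suppose that $\P$ is rigid on a window $B$. Then there is $C<\infty$ such that every symmetric $G$-invariant Borel kernel $Q\geq 0$ satisfies
\begin{equation}\label{eq:main}
\int_B\int_S\min\big\{|K(x,y)|^2,\widetilde Q(x,y)\big\}\,d\lambda(y)\,d\lambda(x)\leq C\,\|Q\|^{1/2052}.
\end{equation}
\end{thm}

We have not tried to optimise the exponent. If $S=G$ is a finitely generated group and $Q\leq|K|^2$, the inequality bounds the row sum of $Q$ by a power of its spectral radius. This says nothing when $G$ is amenable, but it is a strong restriction in negative curvature. In a coarse setting close to that of \cite{La}, it gives the following.

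\begin{cor}\label{cor:coarse}
In addition to Assumptions \ref{ass:space} and \ref{ass:kernel}, suppose that $S$ is geodesic and $\delta$-hyperbolic, that $\lambda(B_R(x))\leq ce^{\alpha R}$ for all $x$ and $R$, and that $|K(x,y)|\leq ce^{-\beta d(x,y)}$ with $\beta>\alpha/4>0$. If $\P$ is rigid on a window $B$, then for some $\epsilon>0$,
\[
\int_B\int_S e^{\epsilon d(x,y)}|K(x,y)|^2\,d\lambda(y)\,d\lambda(x)<\infty.
\]
\end{cor}

\subsection{Scheme of the proof and organisation of the paper}
Section \ref{sec:dpp} collects the facts we use on determinantal processes.

In section \ref{sec:reveal} we reveal the points at independent exponential times, and follow the kernel $K_t$ of the projection onto the functions of $H$ that vanish at the revealed points. This is the sampling algorithm of \cite{HKPV}, run in continuous time and infinite volume, and a localization scheme in the spirit of \cite{CE}. Conditioning on a thinned configuration was studied in \cite{CG}, and martingales of conditional kernels appear in \cite{BLPS} and \cite{BQS}. To exclude rigidity, we must show that a fixed proportion of the mass of $|K_t|^2$ stays on very small entries for all time.

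Revealing a point $z$ subtracts $K_t(x,z)K_t(z,y)/K_t(z,z)$ from the kernel. In mean square, this concatenates two steps of the random walk with weights $|K_t|^2$. If one step belongs to a part of small operator norm, so does the result, up to a controlled factor. If both do, the norm is squared. Repeating this gives a doubly exponential gain, which beats all the exponential losses due to the randomness. In section \ref{sec:env} we build random kernels, called envelopes, which record these concatenations. In section \ref{sec:mass} we show that the proportion of the mass lying under an envelope almost increases.

Theorem \ref{thm:main} is proved in section \ref{sec:proof}. The geometry of $S$ enters only in section \ref{sec:geometry}, where we deduce the other results.

\section{Determinantal point processes}\label{sec:dpp}
We identify a configuration with its counting measure, and write $dx$ for $d\lambda(x)$. The process $\P$ has correlation functions $\det(K(x_i,x_j))_{i,j=1}^n$, and exists by \cite{So}, \cite{ST}. Let $\cP_W$ be the operator of multiplication by $\one_W$, and set $\cK_W=\cP_W\cK\cP_W$. We use the following known facts.
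\begin{enumerate}
\item[(D1)] Keeping each point independently with probability $p<1$ gives the determinantal process with kernel $pK$. Its Janossy densities in a bounded set $W$ are a constant multiple of the principal minors of the kernel of $p\cK_W(1-p\cK_W)^{-1}$. See \cite{ST}, \cite{GY}.
\item[(D2)] Consider a trace class positive contraction with eigenvalues $\mu_j$ and orthonormal eigenfunctions $f_j$. Its determinantal process is obtained by selecting each index $j$ independently with probability $\mu_j$, and then sampling points with density proportional to $|\det(f_j(x_i))|^2$, where $j$ runs over the selected indices \cite[Theorem 4.5.3]{HKPV}.
\item[(D3)] For bounded $B$, the conditional law of $\Xi\cap B$ given $\Xi\setminus B$ is determinantal. It is governed by a random trace class positive contraction with mean $\cK_B$. The tail sigma-algebra of $\P$ is trivial. See \cite[Lemmas 1.11, 1.14 and Theorem 1.7]{BQS}.
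\end{enumerate}

Replacing $(\lambda,K)$ by $(c\lambda,K/c)$ does not change $\P$, and only changes the constant in Theorem \ref{thm:main}. By cocompactness, we can therefore assume until the end of section \ref{sec:proof} that
\begin{equation}\label{eq:normal}
K(x,x)\leq 1\leq\lambda(B_1(x))\leq V\qquad(x\in S)
\end{equation}
for some constant $V$.

Fix a window $B$ and set $\varphi(x)=\one_B(x)/\int_G\one_B(gx)\,dg$. This function is bounded above and away from zero on $B$, and $\int_G\varphi(gx)\,dg=1$. We normalise the Haar measure so that $\int\varphi\,d\lambda=1$. For a random function $f$ on $S$, we write
\[
\av{f}=\E\int f(x)\varphi(x)\,dx .
\]
If $f(x,y)\geq0$ is a random kernel whose mean is $G$-invariant, we have the \emph{mass transport principle}
\begin{equation}\label{eq:mtp}
\av{\int f(\cdot,y)\,dy}=\av{\int f(y,\cdot)\,dy}.
\end{equation}
To see this, insert $\int_G\varphi(gy)\,dg=1$ on the left, change variables by $g^{-1}$ and use unimodularity. All the random fields below are built equivariantly, so that (\ref{eq:mtp}) applies to them.

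\section{Revealing the points}\label{sec:reveal}
Attach to the points $z\in\Xi$ independent exponential times $T_z$ of mean one, and let $Y_t=\{z\in\Xi:T_z\leq t\}$. We use the filtration generated by the pairs $(z,T_z)$ with $T_z\leq t$. Let $K_t$ be the reproducing kernel of $\{f\in H:f|_{Y_t}=0\}$, and set
\[
D_t(x)=K_t(x,x),\qquad M_t(x)=e^tD_t(x),\qquad L_t(x,y)=|K_t(x,y)|^2,\qquad \pi_t(x,z)=\frac{L_t(x,z)}{D_t(z)}.
\]
Quotients by $D_t$ are set to zero where $D_t$ vanishes. We have $L_t(x,y)\leq D_t(x)D_t(y)$ and $\int L_t(x,y)\,dy=D_t(x)$. Thus $\pi_t(\cdot,z)$ is a probability density when $D_t(z)>0$. We often omit the time from the notation.

We first compute the Papangelou intensity of $Y_t$; compare \cite{GY} and \cite{CG}.

\begin{lem}
For $t>0$ and measurable $\Phi\geq0$,
\begin{equation}\label{eq:papangelou}
\E\sum_{z\in Y_t}\Phi(z,Y_t\setminus\{z\})=(e^t-1)\,\E\int\Phi(z,Y_t)D_t(z)\,dz .
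\end{equation}
In particular, $\E D_t(x)=e^{-t}K(x,x)$ and $\av{M_t}\leq1$.
\end{lem}
\begin{proof}
It suffices to treat a bounded $\Phi$ which vanishes for $z$ outside a ball and depends only on the configuration in that ball. Let $W$ be a larger ball, $p=1-e^{-t}$ and $k_x=K(\cdot,x)$. On $H$, let $A_W=(1-p\cK\cP_W\cK)^{-1}$. The kernel in (D1) is $p\,(A_Wk_y,k_x)$, so its minors are Gram determinants. Taking the ratio of two successive minors, we obtain (\ref{eq:papangelou}) with $(e^t-1)D_t(z)$ replaced by
\[
c_W(z)=p\,\inf\big\{(A_W(k_z-v),k_z-v):\ v\in\operatorname{span}(k_y:y\in Y_t\cap W)\big\}.
\]
Let $W$ increase to $S$. Since $A_W\leq(1-p)^{-1}$, the function $c_W$ is uniformly bounded and $\limsup c_W(z)\leq(e^t-1)D_t(z)$. Conversely, $f=K_t(\cdot,z)$ satisfies $(f,k_z-v)=D_t(z)=\|f\|^2$ for all such $v$. By the Cauchy--Schwarz inequality,
\[
p\,D_t(z)^2\leq c_W(z)\,(A_W^{-1}f,f),
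\]
and $(A_W^{-1}f,f)\to(1-p)D_t(z)$. Hence $c_W(z)\to(e^t-1)D_t(z)$, and (\ref{eq:papangelou}) follows by dominated convergence. For the last claim, take $\Phi$ depending only on $z$ and use continuity.
\end{proof}

\begin{prop}
For every predictable field $\Phi_t(z)\geq0$,
\begin{equation}\label{eq:comp}
\E\sum_{z\in\Xi}\Phi_{T_z}(z)=\E\int_0^\infty\!\!\int\Phi_t(z)D_t(z)\,dz\,dt .
\end{equation}
Almost surely, for all $t$, $x$ and $y$,
\begin{equation}\label{eq:jumps}
K_t(x,y)=K(x,y)-\sum_{z\in Y_t}\frac{K_{T_z-}(x,z)K_{T_z-}(z,y)}{D_{T_z-}(z)},
\end{equation}
and the moduli of the terms of this series have sum at most $1$.
\end{prop}
\begin{proof}
The clocks ring at rate one, so the left side of (\ref{eq:comp}) is $\int_0^\infty\E\sum_{z\in\Xi\setminus Y_t}\Phi_t(z)\,dt$. Given $\Xi$ and $Y_t$, the law of the clocks of $Y_t$ depends only on $Y_t$. After averaging over these clocks, we may suppose that $\Phi_t(z)=\Phi(z,Y_t)$. Each point belongs to $Y_t$ with probability $1-e^{-t}$, independently of the others. Hence
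\[
(e^t-1)\,\E\sum_{z\in\Xi\setminus Y_t}\Phi(z,Y_t)=\E\sum_{z\in Y_t}\Phi(z,Y_t\setminus\{z\}),
\]
and (\ref{eq:comp}) follows from (\ref{eq:papangelou}).

By (\ref{eq:comp}), almost surely $D_{T_z-}(z)>0$ for all $z\in\Xi$. The times $T_z$ are distinct. At time $T_z$, the decreasing family of projections $K_t$ loses the rank one projection written in (\ref{eq:jumps}). These rank one projections are mutually orthogonal, which gives the bound on the series by (\ref{eq:normal}) and the Cauchy--Schwarz inequality. The right side of (\ref{eq:jumps}) minus the left side is then the continuous kernel of a projection, which increases with $t$. By (\ref{eq:comp}), its diagonal has mean $K(x,x)-\int_0^t\E D_u(x)\,du-\E D_t(x)=0$. It therefore vanishes.
\end{proof}

Let $Z$ and $\Delta$ be adapted processes, bounded on bounded time intervals, with $Z$ right-continuous. We say that $Z$ has \emph{drift at least} $\Delta$ if $Z_t-\int_0^t\Delta_u\,du$ is a submartingale. We use ``drift at most'' and ``drift'' in the same way. If $h\geq0$ is adapted and absolutely continuous, with $h$ and $h'$ bounded on bounded intervals, then integration by parts shows that $hZ$ has drift at least $h\Delta+h'Z$. We refer to this as the \emph{product rule}.

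When $z$ is revealed, $D(x)$ decreases by $\pi(x,z)$. By (\ref{eq:comp}) and (\ref{eq:jumps}), $D(x)$ has drift $-D(x)$, and $D(x)^2$ has drift $(\kappa(x)-2)D(x)^2$, where
\[
\kappa_t(x)=\int\frac{L_t(x,z)}{D_t(x)D_t(z)}\,\pi_t(z,x)\,dz\in[0,1].
\]
Thus $M(x)$ is a martingale and $M(x)^2$ has drift $\kappa(x)M(x)^2$. For $u\leq t$, set
\[
h_{u,t}(x)=\exp\Big(-\int_u^t\kappa_v(x)\,dv\Big).
\]
Rigidity will be used only through the next proposition.

\begin{prop}\label{prop:rigid}
If $\P$ is rigid on $B$, then $\av{h_{u,t}M_t}\to0$ as $t\to\infty$, for every $u\geq0$.
\end{prop}
\begin{proof}
The product rule gives $\av{h_{u,t}M_t^2}=\av{M_u^2}\leq e^{2u}$. Hence, for $R\geq1$,
\[
\av{h_{u,t}M_t}\leq R\av{\min(M_t,1)}+e^{2u}/R,
\]
and it suffices to prove that $\av{\min(M_t,1)}\to0$.

By rigidity, there is an integer-valued function $f$ of the configuration in a bounded subset of $S\setminus B$ such that the event $\mathcal A=\{\Xi:f(\Xi)\neq\Xi(B)\}$ has arbitrarily small probability. If $z\in Y_t\cap B$ and $Y_t\setminus\{z\}\notin\mathcal A$, then $Y_t\in\mathcal A$. So (\ref{eq:papangelou}) gives
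\[
(1-e^{-t})\,\E\Big[\one_{Y_t\notin\mathcal A}\int_BM_t(z)\,dz\Big]\leq\E\big[Y_t(B)\one_{Y_t\in\mathcal A}\big].
\]
On any bounded set, $Y_t$ eventually coincides with $\Xi$. Therefore
\[
\limsup_{t\to\infty}\av{\min(M_t,1)}\leq\P(\mathcal A)+\|\varphi\|_\infty\,\E[\Xi(B)\one_{\mathcal A}],
\]
which is arbitrarily small.
\end{proof}

\section{The envelopes}\label{sec:env}
Fix a kernel $Q$ as in Theorem \ref{thm:main}, with $0<\|Q\|<\infty$, and a parameter $\eta\in(0,1)$. Set
\[
\La_t=\frac{Ve^{4t}}{\eta},\qquad \nu(dz,du)=\sum_{y\in\Xi}\delta_{(y,T_y)}(dz,du)+D_u(z)\,dz\,du .
\]
We write $\int_0^t\cdots\,d\nu$ for the integral over $(z,u)\in S\times(0,t]$. Unless stated otherwise, the integrand is computed from the left limits at time $u$ of the processes involved, so that it is predictable. By (\ref{eq:comp}), $\nu$ can then be replaced by $2D_u(z)\,dz\,du$ under the expectation. The use of both the jumps and their compensator is borrowed from self-normalised martingale inequalities, see \cite{BT}.

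\subsection{Concatenation with arbitrary steps}
The two linear equations below are solved by summing their non-negative Neumann series. First define $m$ by
\[
m_t(x)=V+\int_0^t\pi(x,z)\,\frac{m(z)}{D(z)}\,d\nu .
\]
By (\ref{eq:mtp}) and induction, the $j$-th term of the series has average at most $V(2t)^j/j!$. Hence $\av{m_t}\leq Ve^{2t}$. By invariance, $\E m_t(x)$ is finite for almost every $x\in S$. Let
\[
\chi_t(z)=\one\{m_t(z)\leq\La_tD_t(z)\},
\]
and define $r$ by
\[
r_t(x,w)=\one\{d(x,w)<1\}+\int_0^t\pi(x,z)\,\hat r(z,w)\,d\nu,\qquad \hat r_t(z,w)=\chi_t(z)\,\frac{r_t(z,w)}{D_t(z)} .
\]
Comparing the two series term by term, we see that both the integral and the supremum of $r_t(x,\cdot)$ are at most $m_t(x)$. Consequently
\begin{equation}\label{eq:rbound}
\|r_t(x,\cdot)\|_2\leq m_t(x),\qquad \hat r_t(z,w)\leq\La_t .
\end{equation}
Finally, set
\begin{align*}
N_t(w)&=\int r_t(x,w)\,dx=\lambda(B_1(w))+\int_0^t\hat r(z,w)\,d\nu,\\
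\chi'_t(z)&=\chi_t(z)\,\one\Big\{\int\hat r_t(z,w)N_t(w)^2\,dw\leq8\La_t^{10}\Big\},\\
J_t(w,w')&=\int_0^t\chi'(z)\,\hat r(z,w)\,\hat r(z,w')\,d\nu .
\end{align*}
The cut-offs $\chi'\leq\chi$ remove little mass, and they give a deterministic bound on $J$.

\begin{lem}\label{lem:cutoff}
For every $t\geq0$, we have $\|J_t\|\leq32\La_t^{12}$ almost surely, and
\begin{equation}\label{eq:cutoff}
\av{M_t\,(1-\chi'_t+\La_t^{-1})}\leq3\eta e^{-t}.
\end{equation}
\end{lem}
\begin{proof}
Fix $t$ and $w$. On $[0,t]$, the increasing process $N(w)$ has jumps at most $\La_t$. Its compensator has density $2\int\hat r(z,w)D(z)\,dz\leq2N(w)$, and the same estimate applied to the Neumann series shows that $N(w)$ is almost surely finite. The process $\bar N=N(w)+\La_t$ satisfies $d(\bar N^3)\leq12\bar N_-^2\,d\bar N$. Stopping when it exceeds a large level and applying Gronwall's lemma, we get
\[
\E N_t(w)^3\leq(2\La_t)^3e^{24t}\leq8\La_t^9 .
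\]
Now $D(1-\chi)\leq m/\La$, and $D(z)(\chi(z)-\chi'(z))\leq(8\La^{10})^{-1}\int r(z,w)N(w)^2\,dw$. By (\ref{eq:mtp}), the left side of (\ref{eq:cutoff}) is at most
\[
\frac{e^t\av{m_t}}{\La_t}+\frac{e^t\av{N_t^3}}{8\La_t^{10}}+\frac1{\La_t}\leq3\eta e^{-t}.
\]

For the bound on $J_t$, let $f\geq0$ and $u\leq t$. Since $N\geq1$, we have $N_u\leq2\La_tN_{u-}$. If $\chi'_{u-}(z)=1$, the Cauchy--Schwarz inequality gives
\[
\Big(\int f(w)\,\hat r_{u-}(z,w)\,dw\Big)^2\leq32\La_t^{12}\int f(w)^2\,\frac{\hat r_{u-}(z,w)}{N_u(w)^2}\,dw ,
\]
where $N_u$ is the value after the jump. Integrate against $\nu$ and use $\int_0^tN_u^{-2}\,dN_u\leq1/N_0\leq1$. This yields $(J_tf,f)\leq32\La_t^{12}\|f\|^2$, which suffices since $J_t$ is a symmetric non-negative kernel.
\end{proof}

\subsection{Squaring the norm}
Let $\Omega(x,y)=\sum_{j\geq1}2^{-j}\one\{d(x,y)<j\}/\sup_w\lambda(B_j(w))$. This invariant kernel has norm at most $1$, and serves only to make the envelopes strictly positive. For $n\geq0$, set
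\begin{equation}\label{eq:theta}
t_n=14\big(2n+\log(1/\eta)\big),\qquad\theta_0=2\|Q\|,\qquad\theta_{n+1}=33\,\La_{t_n}^{36}\,\theta_n^2 .
\end{equation}
We define symmetric kernels $Q^n_t$, increasing in $t$, by $Q^0_t=Q+\|Q\|\Omega$ and
\[
Q^{n+1}_t(w,w')=\theta_n^2\,\Omega(w,w')+\int_0^{t\wedge t_n}\La^{24}\chi'(z)\,\big[Q^n\hat r(z,\cdot)\big](w)\,\big[Q^n\hat r(z,\cdot)\big](w')\,d\nu .
\]
Here $n$ is an index, not a power. The last integral is pointwise at most the kernel of $\La_{t_n}^{24}Q^n_{t_n}J_{t_n}Q^n_{t_n}$. By Lemma \ref{lem:cutoff} and induction, $\|Q^n_t\|\leq\theta_n$ for all $t$. The \emph{envelope of level} $n$ is
\[
\Gamma^n_t(x,y)=e^{90t}\iint r_t(x,w)\,Q^n_t(w,w')\,r_t(y,w')\,dw\,dw' .
\]
It is symmetric and strictly positive, and $\Gamma^0_0\geq\widetilde Q$. By (\ref{eq:rbound}),
\begin{equation}\label{eq:small}
\Gamma^n_t(x,y)\leq e^{90t}\,\theta_n\,m_t(x)\,m_t(y).
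\end{equation}
Let $\iota_n(t)=1$ if $n\geq1$ and $t\leq t_{n-1}$, and $\iota_n(t)=0$ otherwise. Terms with a factor $\iota_n=0$ are understood to be absent.

\begin{lem}\label{lem:growth}
If $m(x)$ and $m(y)$ stay finite, then, as measures in time,
\[
d\Gamma^n_t(x,y)\geq90\,\Gamma^n_t(x,y)\,dt+\int_{z\in S}\chi'(z)\,(\gamma_1+\gamma_2+\gamma_3)\,\nu(dz,dt),
\]
where
\[
\gamma_1=\frac{\Gamma^n(x,z)L(z,y)}{D(z)^2},\qquad\gamma_2=\frac{L(x,z)\Gamma^n(z,y)}{D(z)^2},\qquad\gamma_3=\iota_n\La\,\frac{\Gamma^{n-1}(x,z)\Gamma^{n-1}(z,y)}{D(z)^2}.
\]
\end{lem}
\begin{proof}
Non-negative increasing right-continuous functions satisfy $d(ab)\geq a_-\,db+b_-\,da$. Apply this to the four factors defining $\Gamma^n$. The exponential gives the first term, and the increments of $r(y,\cdot)$ and $r(x,\cdot)$ give $\chi\gamma_1$ and $\chi\gamma_2$. The increment of $Q^n$ gives $\chi'\La_t^{23}e^{-90t}\gamma_3\geq\chi'\gamma_3$.
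\end{proof}

\section{The mass under an envelope}\label{sec:mass}
We measure the part of $|k|^2$ that exceeds an envelope $\Gamma$ by
\[
\psi(k,\Gamma)=\min_{b\in\C}\Big\{|k-b|^2+\frac{|b|^4}{\Gamma}\Big\},\qquad k\in\C,\ \Gamma>0 .
\]
The minimum is attained at $b=(1-s)k$, where $s\in[0,1)$ is the solution of
\begin{equation}\label{eq:s}
s\,\Gamma=2(1-s)^3|k|^2 .
\end{equation}
The function $\psi$ is of class $C^1$, and its gradient in $k$ is $2sk$. With $q=|b|^4/\Gamma$, we have
\begin{equation}\label{eq:psi}
q=\tfrac12s(1-s)|k|^2,\qquad\psi=s|k|^2-q,\qquad\partial_\Gamma\psi=-q/\Gamma .
\end{equation}
Testing the minimum with the positive multiple of $k$ of modulus $\frac12\min(|k|,\sqrt\Gamma)$ shows that
\begin{equation}\label{eq:initial}
|k|^2-\psi(k,\Gamma)\geq\tfrac12\min(|k|^2,\Gamma).
\end{equation}

\begin{lem}\label{lem:psi}
For $\xi,\xi'\in\C$ and $\gamma>0$,
\[
\psi(k+\xi,\Gamma+\gamma)-\psi(k,\Gamma)-\frac{\gamma q}{\Gamma}\leq2s\re(\bar k\xi)+|\xi-\xi'|^2+\frac{5|\xi'|^4}{\gamma}.
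\]
The inequality also holds when $\gamma=0$ and $\xi'=0$, without the last term.
\end{lem}
\begin{proof}
Write $|b+\xi'|^2$ as the sum of $|b|^2+2\re(\bar b\xi')$ and $|\xi'|^2$. The Cauchy--Schwarz inequality gives
\[
\frac{|b+\xi'|^4}{\Gamma+\gamma}\leq\frac{|b|^4+4|b|^2\re(\bar b\xi')+4|b|^2|\xi'|^2}{\Gamma}+\frac{|\xi'|^4}{\gamma}.
\]
Here $4|b|^2b/\Gamma=2sk$ by (\ref{eq:s}), and $4|b|^2|\xi'|^2/\Gamma\leq\gamma q/\Gamma+4|\xi'|^4/\gamma$. It remains to test the minimum defining $\psi(k+\xi,\Gamma+\gamma)$ with $b+\xi'$, and to expand $|sk+\xi-\xi'|^2$. The same test proves the last claim.
\end{proof}

Let $\psi^n_t(x,y)$, $s^n_t(x,y)$ and $q^n_t(x,y)$ be the values of $\psi$, $s$ and $q$ at $(K_t(x,y),\Gamma^n_t(x,y))$. They are symmetric in $x$ and $y$, and we set them to zero on the null set where the envelope is infinite. Define
\[
\sigma^n(x)=\int s^n(x,y)\,\pi(y,x)\,dy,\qquad\bar q^n(x)=\int q^n(x,y)\,dy .
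\]
By (\ref{eq:psi}) and Jensen's inequality,
\begin{equation}\label{eq:jensen}
\bar q^n\leq\tfrac12D\,\sigma^n(1-\sigma^n).
\end{equation}
The normalised mass under the envelope of level $n$ is
\begin{equation}\label{eq:U}
U^n_t(x)=e^t\int\big(L_t(x,y)-\psi^n_t(x,y)\big)\,dy=M_t(x)\big(1-\sigma^n_t(x)\big)+e^t\bar q^n_t(x).
\end{equation}
It lies between $0$ and $M_t(x)$. It is right-continuous, because $L_t(x,\cdot)$ is right-continuous in $L^1$ and dominates $\psi^n_t(x,\cdot)$. We will see that it grows on average at the rate
\[
\cE_n(t)=\av{M_t\Big(\sigma^n_t(1-\sigma^n_t)+\iota_n(t)\,(\sigma^n_t-\sigma^{n-1}_t)_+^2\Big)},
\]
up to a small error.

\begin{prop}\label{prop:drift}
For almost every $x$, the process $U^n(x)$ has drift at least $\Delta^n(x)$, where $e^{-t}\Delta^n_t$ is bounded by an absolute constant and
\[
\av{\Delta^n_t}\geq\cE_n(t)-3\eta e^{-t},\qquad\av{(-\Delta^n_t)_+}\leq23\,\cE_n(t)+3\eta e^{-t}.
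\]
\end{prop}
\begin{proof}
Fix $x$ and $y$ such that $m(x)$ and $m(y)$ almost surely stay finite. If $z$ is revealed, then $k=K(x,y)$ jumps by
\[
\xi=-K(x,z)K(z,y)/D(z),
\]
and $\Gamma=\Gamma^n(x,y)$ jumps by at least $\gamma=\chi'(z)(\gamma_1+\gamma_2+\gamma_3)$. By (\ref{eq:jumps}), $k$ has no continuous part. By Lemma \ref{lem:growth}, the continuous part of $\Gamma$ grows at rate at least $90\Gamma+\int\gamma D(z)\,dz$. Since $\psi$ decreases in $\Gamma$, the chain rule for paths of finite variation and (\ref{eq:comp}) show that $\psi^n(x,y)$ becomes a supermartingale after subtracting the time integral of
\begin{equation}\label{eq:generator}
-90\,q^n(x,y)+\int\Big(\psi(k+\xi,\Gamma+\gamma)-\psi(k,\Gamma)-\frac{\gamma\,q^n(x,y)}{\Gamma}\Big)D(z)\,dz .
\end{equation}
All the terms are integrable. Indeed, $\psi^n(x,y)$ stays in $[0,1]$, and its total increase is at most $2\sum|\xi|\leq2$, so its total variation is bounded. The difference $\psi(k+\xi,\Gamma+\gamma)-\psi(k,\Gamma)$ lies between the true jump and $2|\xi|$.

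We now apply Lemma \ref{lem:psi}. Set
\[
\beta_1=1-s^n(x,z),\quad\beta_2=1-s^n(z,y),\quad\beta_3=\iota_n\big(1-s^{n-1}(x,z)\big)\big(1-s^{n-1}(z,y)\big).
\]
Let $a=\prod_i(1-\beta_i)$ if $\chi'(z)=1$, and $a=1$ otherwise, and take $\xi'=(1-a)\xi$. When $\xi'\neq0$, the inequality $1-a\leq\sum_i\beta_i$ and two applications of the Cauchy--Schwarz inequality give
\begin{align*}
\frac{5|\xi'|^4}{\gamma}&\leq45\sum_i\frac{\beta_i^4|\xi|^4}{\gamma_i}\\
&=\frac{45}{D(z)^2}\Big(q^n(x,z)L(z,y)+L(x,z)q^n(z,y)+\frac{\iota_n}{\La}\,q^{n-1}(x,z)q^{n-1}(z,y)\Big).
\end{align*}
We have $q^{n-1}\leq L/8$, and $\int\xi D(z)\,dz=-k$ by the reproducing property. So (\ref{eq:generator}) is at most
\[
-2s^n(x,y)L(x,y)-90\,q^n(x,y)+\int\Sigma(x,y,z)\,dz,
\]
where
\[
\Sigma(x,y,z)=\frac{(a^2+\La^{-1})L(x,z)L(z,y)+45\,q^n(x,z)L(z,y)+45\,L(x,z)q^n(z,y)}{D(z)} .
\]
Integrate over $y$. Since $M(x)$ is a martingale and $\int\psi^n(x,y)\,dy\leq D(x)\sigma^n(x)$, the product rule shows that $U^n(x)$ has drift at least
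\[
\Delta^n_t(x)=e^t\Big(D(x)\sigma^n(x)+90\,\bar q^n(x)-\iint\Sigma(x,y,z)\,dy\,dz\Big).
\]
The double integral is at most $14D(x)$, so $e^{-t}\Delta^n_t$ is bounded.

To estimate the average of $\Delta^n$, we use (\ref{eq:mtp}) to fix $z$ instead of $x$. Let $x$ and $y$ be independent with density $\pi(\cdot,z)$. If $\chi'(z)=1$, the mean of $a$ is
\[
\sigma^n(z)^2-\iota_n\Big(\int s^n(x,z)\big(1-s^{n-1}(x,z)\big)\pi(x,z)\,dx\Big)^2,
\]
and the last integral is at least $(\sigma^n(z)-\sigma^{n-1}(z))_+$. As $a^2\leq a$, we obtain in all cases
\[
\iint\Sigma(x,y,\cdot)\,dx\,dy\leq D\Big((\sigma^n)^2-\iota_n(\sigma^n-\sigma^{n-1})_+^2+1-\chi'+\La^{-1}\Big)+90\,\bar q^n .
\]
Together with (\ref{eq:cutoff}), this gives the first inequality.

For the second one, use $a^2\leq s^n(x,z)+1-\chi'(z)$. It yields
\[
-\Delta^n_t(x)\leq e^t\int\pi(x,z)\Big(45\,\bar q^n(z)+D(z)\big(1-\chi'(z)+\La^{-1}\big)\Big)\,dz ,
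\]
and we conclude by (\ref{eq:mtp}), (\ref{eq:jensen}) and (\ref{eq:cutoff}).
\end{proof}

The same rates $\cE_n$ control the cost of passing to the next level, as well as the size of $\kappa$.

\begin{lem}\label{lem:levels}
We have
\begin{align}
\av{(U^n_t-U^{n+1}_t)_+}&\leq\tfrac32\,\cE_n(t)+\cE_{n+1}(t)&&\text{for }t\leq t_n,\label{eq:switch}\\
\av{\kappa_tU^n_t}&\leq5\,\cE_n(t)+6\eta e^{-t}+\La_t^{25}\theta_n&&\text{for all }t.\label{eq:kappa}
\end{align}
\end{lem}
\begin{proof}
Let $v=(\sigma^{n+1}-\sigma^n)_+$. Since $v\leq\sigma^{n+1}$ and $v\leq1-\sigma^n$,
\[
v-v^2=v(1-\sigma^{n+1})+v\sigma^n\leq\sigma^{n+1}(1-\sigma^{n+1})+\sigma^n(1-\sigma^n).
\]
By (\ref{eq:U}), $U^n-U^{n+1}\leq Mv+e^t\bar q^n$. With (\ref{eq:jensen}), this proves (\ref{eq:switch}).

Next we claim that
\[
\frac{L(x,z)}{D(x)D(z)}\leq3s^n(x,z)+(1-\chi(x))+(1-\chi(z))+\La^{25}\theta_n .
\]
The left side is at most $1$, so we may suppose that $s^n(x,z)<1/3$ and $\chi(x)=\chi(z)=1$. Then $L(x,z)\leq\Gamma^n(x,z)$ by (\ref{eq:s}), and (\ref{eq:small}) bounds the left side by $e^{90t}\La^2\theta_n\leq\La^{25}\theta_n$.

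Integrate the claim against $\pi(z,x)\,dz$ and multiply by $U^n(x)$. For the first term, which gives $3\sigma^nU^n$, use $U^n\leq\frac32M(1-\sigma^n)$. For the others, use $U^n\leq M$, (\ref{eq:mtp}) and (\ref{eq:cutoff}). This proves (\ref{eq:kappa}).
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
The left side of (\ref{eq:main}) is at most a constant multiple of
\[
\tau=\av{\int\min\big\{|K(\cdot,y)|^2,\widetilde Q(\cdot,y)\big\}\,dy}\leq1 .
\]
We may suppose that $\tau>0$ and $0<\|Q\|<\infty$. We carry out the construction above with $\eta=\tau/600$.

We first mix the levels with slowly moving weights. Let $\zeta(v)=1/(1+e^{-v})$, and define $p_n(t)$ and $j_n(t)$ for $n\geq0$ by
\[
p_0(t)+\dots+p_n(t)=\zeta(n-t/14),\qquad j_n(t)=\tfrac1{14}\,\zeta'(n-t/14).
\]
Then $\sum_np_n=1$, $p_0(0)=1/2$ and $p_n'=j_{n-1}-j_n$, with $j_{-1}=0$. Since $\log\zeta'$ is $1$-Lipschitz, both $p_n$ and $p_{n+1}$ are at least $\zeta'(n-t/14)/e$. Hence
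\begin{equation}\label{eq:flux}
j_n\leq\tfrac15\min(p_n,p_{n+1}).
\end{equation}
Set
\[
Z_t=\sum_np_n(t)U^n_t,\qquad\cE(t)=\sum_np_n(t)\cE_n(t),\qquad\varepsilon(t)=\eta e^{-t}+\sum_np_n(t)\one\{t>t_n\}.
\]
We have $0\leq Z\leq M$. As $p_n(t)\leq e^{n-t/14}$, the choice of $t_n$ gives
\[
\int_0^\infty\varepsilon(t)\,dt\leq\eta+14\eta\sum_{n\geq0}e^{-n}\leq24\eta .
\]
By Proposition \ref{prop:drift} and the product rule, $Z(x)$ has drift at least $\Delta(x)$, where
\[
\Delta=\sum_np_n\Delta^n-\sum_nj_n\,(U^n-U^{n+1})_+ .
\]
To bound the average of the second sum, use (\ref{eq:flux}), together with (\ref{eq:switch}) when $t\leq t_n$ and $\av{U^n}\leq1$ when $t>t_n$. The result is at most $\frac12\cE(t)+\sum_np_n(t)\one\{t>t_n\}$. Therefore
\begin{equation}\label{eq:Zdrift}
\av{\Delta_t}\geq\tfrac12\cE(t)-3\varepsilon(t),\qquad\av{(-\Delta_t)_+}\leq24\,\cE(t)+3\varepsilon(t).
\end{equation}
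By (\ref{eq:initial}) and $\Gamma^0_0\geq\widetilde Q$, we have $\av{Z_0}\geq\tau/4$. Since $72\eta\leq\tau/8$, we obtain
\begin{equation}\label{eq:Zlower}
1\geq\av{Z_t}\geq\frac\tau8+\frac12\int_0^t\cE(u)\,du\qquad(t\geq0).
\end{equation}
In particular, $\cE$ is integrable on $[0,\infty)$.

We now use the norm of $Q$. As $\La_{t_n}=V\eta^{-57}e^{112n}$, the recursion (\ref{eq:theta}) reads
\[
\theta_{n+1}=A\,b^n\theta_n^2,\qquad\text{with }A=33V^{36}\eta^{-2052}\text{ and }b=e^{4032}.
\]
Its solution is given by $Ab^{n+1}\theta_n=(Ab\theta_0)^{2^n}$. Suppose that $Ab\theta_0<1$. Then $\theta_n$ decays doubly exponentially, and $\sum_nt_n\La_{t_n}^{25}\theta_n<\infty$. Using (\ref{eq:kappa}) when $t\leq t_n$ and $\av{\kappa U^n}\leq1$ otherwise, we get
\[
\av{\kappa_tZ_t}\leq5\,\cE(t)+6\,\varepsilon(t)+\sum_n\La_{t_n}^{25}\theta_n\one\{t\leq t_n\},
\]
which is integrable on $[0,\infty)$. In view of (\ref{eq:Zdrift}), we can choose $u$ such that
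\[
\int_u^\infty\big(\av{(-\Delta_t)_+}+\av{\kappa_tZ_t}\big)\,dt\leq\frac{\tau}{16}.
\]
For $t\geq u$, the process $h_{u,t}Z_t$ has drift at least $h_{u,t}(\Delta_t-\kappa_tZ_t)$, and $0\leq h_{u,t}\leq1$. So (\ref{eq:Zlower}) gives
\[
\av{h_{u,t}M_t}\geq\av{h_{u,t}Z_t}\geq\av{Z_u}-\frac\tau{16}\geq\frac\tau{16}\qquad(t\geq u).
\]
This contradicts Proposition \ref{prop:rigid}. Hence $Ab\theta_0\geq1$, that is,
\[
(\tau/600)^{2052}\leq66\,V^{36}e^{4032}\,\|Q\| .
\]
This proves Theorem \ref{thm:main}. \qed

\section{The geometry of $S$ and the remaining proofs}\label{sec:geometry}
We apply Theorem \ref{thm:main} to kernels that dominate the long range part of $|K|^2$. We fix a base point $o\in S$. The letter $C$ denotes constants that do not depend on the parameter $R$.

\subsection{Proof of Corollary \ref{cor:coarse}}
We adapt the estimate of \cite{La} on intersections of balls to unequal radii. Let $l=d(o,x)$, and let $i,j\geq0$ be integers. Consider the set of points $y$ with $d(o,y)\in[i,i+1)$ and $d(x,y)\in[j,j+1)$. If it is not empty, then $|i-l|\leq j+2$, and there is $p\in[o,x]$ with $|d(o,p)-(i-j+l)/2|\leq1$. For $y$ in the set, $p$ lies within $\delta$ of $[o,y]\cup[x,y]$, so
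\[
d(p,y)\leq\max\{d(o,y)-d(o,p),\,d(x,y)-d(x,p)\}+2\delta\leq\frac{i+j-l}2+2+2\delta .
\]
The set thus has measure at most $Ce^{\alpha(i+j-l)/2}$. Fix $s\in(\alpha/2,2\beta)$. Summing over $i$ and $j$,
\[
\int e^{-sd(x,y)}e^{-\alpha d(o,y)/2}\,dy\leq Ce^{-\alpha d(o,x)/2}\sum_{j\geq0}(2j+5)e^{-(s-\alpha/2)j}.
\]
By the Schur test, the kernel $e^{-sd}$ is bounded on $L^2$. Take $Q_R=Ce^{-2\beta d}\one\{d\geq R-2\}$, with $C$ so large that $\widetilde Q_R\geq|K|^2$ on $\{d\geq R\}$. Then $\|Q_R\|\leq Ce^{-(2\beta-s)R}$. By Theorem \ref{thm:main}, the integral of $|K(x,y)|^2$ over $x\in B$ and $d(x,y)\geq R$ decays exponentially in $R$. \qed

\subsection{Proof of Theorem \ref{thm:sym} (i)}
We recall some spherical harmonic analysis; see \cite{GV} for symmetric spaces and \cite{FN} for trees. The tempered spherical functions $\phi_\xi$ depend continuously on a parameter $\xi$, which ranges over a closed Weyl chamber or, for a tree, over an interval. This parameter space is connected and is the support of the Plancherel measure $\mu$. Invariant operators are multipliers for the spherical transform. Hence $\cK$ is the multiplier $\one_E$ for a set $E$ with $\mu(E)=K(o,o)$, and
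\begin{equation}\label{eq:spherical}
K(x,o)=\int_E\phi_\xi(x)\,d\mu(\xi).
\end{equation}
We have $|\phi_\xi|\leq\phi_0$, where $\phi_0>0$ is the Harish-Chandra function. It extends to a symmetric invariant kernel $\phi_0(x,y)$, which changes by a bounded factor when $x$ or $y$ moves a bounded distance. For some $\beta>0$ and every $\epsilon>0$,
\begin{equation}\label{eq:HC}
\phi_0(x)\leq Ce^{-\beta d(o,x)},\qquad\int\phi_0(x)^2e^{-\epsilon d(o,x)}\,dx<\infty .
\end{equation}
Finally, $\phi_0$ is an eigenfunction of every invariant kernel. For symmetric invariant $Q\geq0$, the Schur test therefore gives $\|Q\|\leq\int Q(o,x)\phi_0(x)\,dx$.

Suppose that $\P$ is rigid on a bounded Borel set of positive measure. Such a set is a window. By (\ref{eq:spherical}), $|K|\leq K(o,o)\phi_0$. So, for a suitable $C$, the kernel $Q_R=C\phi_0^2\one\{d\geq R-2\}$ satisfies $\widetilde Q_R\geq|K|^2$ on $\{d\geq R\}$. By (\ref{eq:HC}),
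\[
\|Q_R\|\leq C\int_{d(o,x)\geq R-2}\phi_0(x)^3\,dx\leq Ce^{-\beta R/2}.
\]
Theorem \ref{thm:main} now shows that $\int|K(x,o)|^2e^{\epsilon d(o,x)}\,dx<\infty$ for some $\epsilon>0$. By (\ref{eq:HC}) and the Cauchy--Schwarz inequality, $|K(\cdot,o)|\phi_0$ is integrable. The spherical transform of $K(\cdot,o)$ is then continuous, by dominated convergence. It equals $\one_E$ almost everywhere, so it is constant by connectedness. Thus $\cK=0$ or $\cK=I$, which we excluded. \qed

\subsection{Proof of Theorem \ref{thm:sym} (ii)}
Note first that $K$ is real analytic when $E$ is bounded, by (\ref{eq:spherical}) and Harish-Chandra's integral formula for $\phi_\xi$. This covers the examples given in the introduction. As in \cite{BFQ}, the proof goes through the analyticity of the conditional kernels.

Let $B$ be a ball. Let $\mu_j>0$ and $f_j$ be the non-zero eigenvalues and the eigenfunctions of the conditional operator in (D3), and let $O$ be a small coordinate box with closure in $B$. For a multi-index $\alpha$, the quantity $\|\partial^\alpha f\|_{L^2(O)}^2\in[0,\infty]$ is a countable sum of terms $|(f,g)|^2$, with $g$ smooth and supported in $O$. Since the conditional operator has mean $\cK_B$,
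\[
\E\sum_j\mu_j\|\partial^\alpha f_j\|^2_{L^2(O)}=\int_O\partial_x^\alpha\partial_y^\alpha K(x,y)\big|_{y=x}\,dx\leq C^{2|\alpha|+2}(\alpha!)^2 .
\]
Divide by $(2C)^{2|\alpha|}(\alpha!)^2$ and sum over $\alpha$. Almost surely, for every $j$, the norms $\|\partial^\alpha f_j\|_{L^2(O)}$ are at most a constant times $(2C)^{|\alpha|}\alpha!$. By the Sobolev inequality, $f_j$ is real analytic on $O$, and hence on $B$.

The densities in (D2) are thus non-zero real analytic functions on the connected sets $B^n$, and are positive almost everywhere. So the conditional law in $B$ is equivalent to the Poisson law restricted to $\{\Xi(B)\in I_B\}$, where $I_B$ is the set of conditionally possible values of $\Xi(B)$. By (D2), $I_B$ is an interval of integers. It depends only on $\Xi\setminus B$.

Let $A_B(\Xi)=I_B-\Xi(B)$. For balls $B\subset B'$, conditioning first outside $B'$ and then on $B'\setminus B$ shows that, almost surely,
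\begin{equation}\label{eq:nested}
A_B=A_{B'}\cap[-\Xi(B),\infty).
\end{equation}
Hence $A(\Xi)=\bigcup_{n\geq1}A_{B_n(o)}$ is an interval containing $0$, and almost surely it does not change if $o$ is replaced by another given point. So $A(g\Xi)=A(\Xi)$ almost surely, for every $g\in G$. Since $G$ is not compact, tail triviality implies that $\P$ is ergodic. Thus $A$ is almost surely a deterministic interval.

Let $\Xi'$ be obtained from $\Xi$ by resampling the configuration in $B$ from its conditional law. Then $\Xi'$ has law $\P$, and
\[
A(\Xi')=A(\Xi)+\Xi(B)-\Xi'(B).
\]
By part (i), $\Xi(B)\neq\Xi'(B)$ with positive probability. So $A$ is invariant under a non-zero translation, and $A=\Z$. By (\ref{eq:nested}), $I_B$ contains all the non-negative integers.

This proves the equivalence with the Poisson law for balls, and the case of a bounded Borel set follows by further conditioning. It also shows that $\P$ is equivalent to the product of its restriction to $S\setminus B$ and the Poisson law on $B$. By the Mecke formula, the reduced Campbell measure of order $k$ is then equivalent to $\lambda^{\otimes k}\otimes\P$, which is the statement on Palm measures. \qed

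\subsection{Proof of Theorem \ref{thm:integer}}
Write $\|f\|_*$ for the norm of convolution by $f$ on $\ell^2(G)$. We use two theorems on hyperbolic groups. The first is the property of rapid decay \cite{Jo}, \cite{dlH}: for some $j_0$,
\begin{equation}\label{eq:RD}
\|f\|_*\leq C\,\big\|(1+|\cdot|)^{j_0}f\big\|_2 .
\end{equation}
The second is that, when $G$ is torsion-free, every projection in a matrix algebra over the reduced $C^*$-algebra $C^*_r(G)$ has integer canonical trace. This follows from the Baum--Connes conjecture for hyperbolic groups \cite{MY} and Atiyah's $L^2$-index theorem \cite{At}; see also \cite{Pu}.

Choose $l$ such that $B_1(x)\subset\bigcup_{|g|\leq l}gF$ for all $x\in F$. Let $\omega_R=\omega\one\{|\cdot|\geq R\}$, and set
\[
Q_R(x,y)=C\sum_{|a|,|b|\leq l}\omega_R(ag^{-1}g'b)\qquad(x\in gF,\ y\in g'F).
\]
This kernel is symmetric and invariant. For a suitable $C$, we have $\widetilde Q_R(x,y)\geq|K(x,y)|^2$ whenever $x\in F$, $y\in gF$ and $|g|\geq R$. Moreover $\|Q_R\|\leq C\|\omega_R\|_*$, which decays faster than any power of $R$ by (\ref{eq:RD}) and (\ref{eq:decay}).

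Let $K^g$ be the operator on $L^2(F)$ with kernel $K(x,gy)$. By Theorem \ref{thm:main}, the sum of squared Hilbert--Schmidt norms $\sum_{|g|\geq R}\|K^g\|_{\mathrm{HS}}^2$ also decays faster than any power of $R$. Under the identification $L^2(S)=\ell^2(G)\otimes L^2(F)$, we have
\[
\cK=\sum_{g\in G}\rho(g)\otimes K^g,
\]
where $\rho$ is the right regular representation. The part of this series with $|g|\geq R$ has norm at most $\|f_R\|_*$, where $f_R(g)=\|K^g\|_{\mathrm{HS}}\one\{|g|\geq R\}$. By (\ref{eq:RD}), this tends to zero.

Thus $\cK$ is a projection in the tensor product of $C^*_r(G)$ with the compact operators. It is therefore Murray--von Neumann equivalent to a projection in a matrix algebra over $C^*_r(G)$, and its canonical trace is an integer. This trace is
\[
\operatorname{Tr}K^e=\int_FK(x,x)\,dx=\E[\Xi(F)],
\]
and Theorem \ref{thm:integer} follows. \qed

\end{document}
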